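# On the Memory Needed for Acceleration in the Finite-Sum Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study momentum methods with constant coefficients on smooth, strongly convex finite sums, with mini-batches arriving in an arbitrary order. Assran and Rabbat (2020) showed that Nesterov's method can diverge in this setting and pointed to data coherence as a missing condition. We determine how much any such method can gain from coherence. Suppose that the Hessians of all terms agree with one matrix up to relative error $\delta$, that the condition number is $Q$, and that the method stores $m$ momentum buffers. We prove that the best achievable effective condition number lies between $Q^\gamma$ and $200\,Q^\gamma$, where $\gamma$ is an explicit ratio of elliptic integrals depending only on $\delta$ and $m/\log Q$. For fixed $m$ and $\delta$, as $Q\to\infty$, each buffer improves on SGD by exactly the factor $(1+\sqrt{1-\delta^2})/(1-\sqrt{1-\delta^2})$. Nesterov's method with its usual parameters passes from acceleration to divergence at $\delta\sim2\sqrt2\,Q^{-1/4}$.

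## 1. Introduction

Training a model usually means solving a problem of the form
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
with mini-batch gradients and some form of momentum. The mini-batches are often dependent, for example when the data are read repeatedly in a fixed order. It is therefore useful to know how much acceleration can be guaranteed for every order.

This paper answers the question for all linear methods with constant scalar coefficients. A method with $m$ *buffers* keeps an iterate $y_k\in\mathbb R^d$ and a column $v_k$ of $m$ further vectors in $\mathbb R^d$. Starting from $y_0$ and $v_0=0$, it computes
$$y_{k+1}=y_k+b^\top v_k-a\,g_k,\qquad v_{k+1}=Mv_k-c\,g_k. \tag{1}$$
Here $g_k$ is a mini-batch gradient at $y_k$, and $a\in\mathbb R$, $b,c\in\mathbb R^m$ and $M\in\mathbb R^{m\times m}$ are arbitrary.

The case $m=0$ is stochastic gradient descent (SGD). Nesterov's accelerated stochastic gradient (ASG) method, with step-size $\alpha$ and momentum $\beta$, has $m=1$ and $(a,b,c,M)=(\alpha(1+\beta),\beta^2,\alpha,\beta)$. The family also contains heavy-ball momentum, negative momentum, quasi-hyperbolic momentum (Ma & Yarats, 2019) and aggregated momentum (Lucas et al., 2019).

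### 1.1 Previous Work with Deterministic Gradients

Let $Q=L/\mu$ be the ratio of the smoothness and strong convexity constants. On quadratics, one buffer improves the rate from $\frac{Q-1}{Q+1}$ to $\frac{\sqrt Q-1}{\sqrt Q+1}$ (Polyak, 1964), and further buffers do not help. Wu et al. (2024) explain this through Tannenbaum's solution of the gain-margin problem by conformal mapping. Lessard et al. (2016) analyze first-order methods as feedback systems. In that framework, Lessard and Seiler (2020) show that for sector-bounded gradients no amount of memory certifies a better rate than gradient descent.

Acceleration is also limited by relative errors in the gradient. Vasin and Gasnikov (2026) use potential theory to rule out the $\sqrt Q$ rate when the error level is much larger than $1/\log Q$. They note that the known accelerated guarantees require a level $O(Q^{-1/4})$. Their error model differs from ours, and their bound does not depend on memory.

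### 1.2 Previous Work with Stochastic Gradients

With independent samples, classical momentum need not improve on SGD (Kidambi et al., 2018; Liu & Belkin, 2020). It does help when the gradients are well correlated (Hermant et al., 2024) or the mini-batches are large (Garg & Dereziński, 2026).

Yarotsky and Velikanov (2024) study the family (1) with independent samples and power-law spectra, and find that finite memory leaves the convergence exponent unchanged. Yarotsky (2025) identifies these methods with contours in the complex plane. He obtains acceleration from infinite-memory contours with a corner and approximates them by rational functions. These two papers are the closest to ours in their treatment of memory, and we use the same correspondence between methods and rational functions.

Our starting point is the work of Assran and Rabbat (2020). They assume that each $f_i$ is smooth and strongly convex, and they allow dependent samples. They show that ASG with its usual parameters can diverge even under interpolation, while SGD keeps the rate $\frac{Q-1}{Q+1}$. They attribute the divergence to poor conditioning and a lack of data coherence. As future work they propose worst-case bounds through the joint spectral radius, and methods that better tolerate inconsistent mini-batches.

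### 1.3 Contributions

We measure coherence by a number $\delta$ that interpolates between a single quadratic and the full class of Assran and Rabbat. Our main result is a lower bound on the rate of every method (1), together with a construction that matches it within an absolute constant (Theorems 3 and 4). The constant does not depend on $m$, $\delta$ or $Q$. This matters because, for fixed $\delta$, a polynomial speed-up requires $m$ of order $\log Q$, and then a constant factor lost per buffer would change the exponent.

As consequences we obtain the exact value of one buffer, the coherence that $m$ buffers need for the $\sqrt Q$ rate, and the asymptotic number of buffers after which more memory stops helping. We also locate the coherence threshold of ASG itself (Theorem 2).

Several tools are classical. Theorem 1 is a form of the circle criterion, and its rotating example is related to the planar cycles of Goujaud et al. (2023). We use the gain–phase relation of Bode (1945), products of the kind introduced by Newman (1964), and geometrically spaced poles and zeros as in Oustaloup et al. (2000). Elliptic functions are known to solve *uniform* phase approximation problems (Darlington, 1950). Our problem is one-sided and averaged, and its solution rests on Lemmas 3 and 4.

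## 2. Preliminaries and Analysis Framework

Fix $0<\mu<L$ and $0<\delta\le\frac{Q-1}{Q+1}$. We call a finite sum *$\delta$-coherent* if each $f_i$ is twice continuously differentiable and some symmetric matrix $H$ satisfies
$$\mu I\preceq(1-\delta)H\preceq\nabla^2f_i(x)\preceq(1+\delta)H\preceq LI\qquad\text{for all }i,x. \tag{2}$$
For the largest value of $\delta$, this says only that each $f_i$ is $\mu$-strongly convex and $L$-smooth. The coefficients of a method may depend on $\mu$, $L$ and $\delta$, but not on $H$. Throughout,
$$\theta=\arcsin\delta,\qquad \phi=\arccos\delta=\tfrac\pi2-\theta,\qquad q=\frac{1-\sqrt{1-\delta^2}}{1+\sqrt{1-\delta^2}}.$$

Let $x^\star$ minimize $f$. Put $r_k=y_k-x^\star$ and $\sigma=\frac1n\sum_i\|\nabla f_i(x^\star)\|$, so that interpolation means $\sigma=0$.

The *worst-case rate* $\varrho$ of a method is the supremum of $\limsup_k\|r_k\|^{1/k}$ over all dimensions, all $\delta$-coherent sums with $\sigma=0$, all initial points and all sequences of mini-batches. If $\varrho<1$, the method's *effective condition number* is
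$$T=\frac{1+\varrho}{1-\varrho}.$$
In the long run it then needs about $T/2$ iterations to reduce the error by a factor $e$. We write $T_m$ for the infimum of $T$ over methods with $m$ buffers. SGD with step-size $2/(\mu+L)$ has $T=Q$.

Let $\hat r(z)=\sum_{k\ge0}r_kz^{-k}$, and similarly for other sequences. Then (1) reads
$$\hat r=\frac{z}{z-1}\,r_0-G\hat g,\qquad G(z)=\frac{a+b^\top(zI-M)^{-1}c}{z-1}. \tag{3}$$
If $G$ has no pole at $1$, then $\hat r$ has a pole at $1$ on a scalar quadratic, so $\varrho\ge1$. We discard such methods. The remaining ones realize exactly the functions $G=N/D$, where $N$ and $D$ are coprime real polynomials, $D$ is monic, $D(1)=0$, and $\deg N<\deg D\le m+1$.

A changing Hessian turns out to act like a complex curvature. Put $\lambda_-=\mu/(1-\delta)$, $\lambda_+=L/(1+\delta)$ and
$$\mathcal W=\bigcup_{\lambda\in[\lambda_-,\lambda_+]}\{w\in\mathbb C:|w-\lambda|\le\delta\lambda\}.$$

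**Theorem 1.** *The worst-case rate is*
$$\varrho=\max\{|z|:\ D(z)+wN(z)=0\text{ for some }w\in\mathcal W\}. \tag{4}$$
*It is unchanged if we allow only quadratics on $\mathbb R^2$, visited one at a time in cyclic order.*

*If $\varrho<\rho<1$, there is a constant $C$, depending only on the method and on $\rho,\mu,L,\delta$, such that*
$$\mathbb E\|y_k-x^\star\|\le C\Big(\rho^k\|y_0-x^\star\|+\frac{\sigma}{1-\rho}\Big)$$
*for every $\delta$-coherent sum and every sampling scheme that gives each term expected weight $1/n$ at each iteration.*

The proof is in Appendix A. A cyclic order with a uniformly random starting index meets the sampling assumptions of Assran and Rabbat, and it coincides with a given cyclic order with probability $1/n$. Our lower bounds on the rate therefore also hold for the expected error in their model.

We will need a few facts about $\mathcal W$, proved in Appendix B.

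**Lemma 1.** *The set $\mathcal W$ is connected and contains $\mu$ and $L$. It lies in the sector $|\arg w|\le\theta$ and in the disc with diameter $[\mu,L]$. It is invariant under conjugation and under $w\mapsto\mu L/w$. It contains $(\mu+L\xi)/(1+\xi)$ whenever $\arg\xi=\pm\theta$.*

## 3. The Setting of Nesterov's Method

We first apply Theorem 1 to ASG.

**Theorem 2.** *Let $\alpha=1/L$ and $\beta=\frac{\sqrt Q-1}{\sqrt Q+1}$. Then*
$$\varrho\ge\frac{1-Q^{-1/2}}{\cos(\theta/2)}.$$
*If $\delta=\delta_0Q^{-1/4}$ with $\delta_0>0$ fixed and $Q\to\infty$, then*
$$\varrho=1-\frac{1-\delta_0^2/8+o(1)}{\sqrt Q}.$$

The proof is in Appendix B. For $\delta_0<2\sqrt2$ and large $Q$, ASG is accelerated under every order. For $\delta_0>2\sqrt2$ it diverges under a cyclic order, although the Hessians of all terms agree up to a factor $1+o(1)$. The next section determines how much can be gained by changing the method.

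## 4. The General Finite-Memory Setting

For a modulus $\kappa\in(0,1)$, define the elliptic integrals
$$F=\int_0^{\phi}\frac{dx}{\sqrt{1-\kappa^2\sin^2x}},\qquad K=\int_0^{\pi/2}\frac{dx}{\sqrt{1-\kappa^2\sin^2x}},$$
and let $K'$ be the value of $K$ at the modulus $\sqrt{1-\kappa^2}$. As $\kappa$ increases, both $K/K'$ and $(K+F)/K'$ increase from $0$ to $\infty$. Given $m\ge1$, we may therefore define $\kappa$, and then the exponent $\gamma$, by
$$\frac{m}{\log Q}=\frac{K'}{\pi(K+F)},\qquad \gamma=\frac{K}{K+F}. \tag{5}$$

In the proofs it is easier to parametrize the modulus by $\tau=\pi K/K'\in(0,\infty)$ and to work with
$$\ell(\tau)=\frac{\pi F}{2K'}=\frac{\tau F}{2K}<\frac\tau2 .$$
The function $\ell$ is continuous and increasing. By (5), $P=\gamma\log Q$ is the unique solution of
$$P+2m\,\ell(P/m)=\log Q. \tag{6}$$

We also define
$$h(t)=\log\coth\frac{|t|}2,\qquad V_\tau(t)=\sum_{j\in\mathbb Z}h(t-j\tau),\qquad \Theta(x)=\arctan(\tan\phi\,\tanh x).$$
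The kernel $h$ is even, positive and integrable, and it is convex and decreasing on $(0,\infty)$. The function $\Theta$ is concave and increases from $\Theta(0)=0$ to $\Theta(\infty)=\phi$. Appendix C proves the following properties.

**Lemma 2.**

*(a) As $\tau\to\infty$, $e^{-2\ell(\tau)}$ decreases to $q$. Moreover, $e^{-\ell(\tau)}\le\theta+e^{-\tau/2}$.*

*(b) The ratio $2\ell(\tau)/\tau=F/K$ is decreasing, with limit $2\phi/\pi$ at $\tau=0$. Hence $2\ell$ is Lipschitz with constant $2\phi/\pi$.*

*(c) For real $t$, with $\ell=\ell(\tau)$,*
$$\Theta(V_\tau(t))=\sum_{j\in\mathbb Z}\big(\arctan e^{t-j\tau+\ell}-\arctan e^{t-j\tau-\ell}\big),\qquad \int_0^\tau\Theta(V_\tau(t))\,dt=\pi\ell .$$

### 4.1 An Impossibility Result

**Theorem 3.** *For all $Q>1$, $0<\delta\le\frac{Q-1}{Q+1}$ and $m\ge1$, we have $T_m\ge Q^\gamma$.*

*Proof.* Take a method with $\varrho<1$ and any $\rho\in(\varrho,1)$. Put $T=\frac{1+\rho}{1-\rho}$ and $P=\log T$. The substitution $z=\rho\frac{T+s}{T-s}$ maps the half-plane $\operatorname{Re}s\ge0$ onto $|z|\ge\rho$, with infinity included on both sides. It sends $s=1$ to $z=1$ and $s=T$ to $z=\infty$. Consider
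$$\Phi(s)=\frac{D(z)+\mu N(z)}{D(z)+LN(z)}.$$
This is a real rational function of degree at most $m+1$, with $\Phi(1)=1/Q$ and $\Phi(T)=1$. By (4), it has no zero or pole in the closed half-plane, including infinity. It therefore has a holomorphic logarithm there that is real on $[0,\infty]$. The *phase*
$$\chi(t)=\operatorname{Im}\log\Phi(ie^t)$$
is continuous and tends to $0$ as $t\to\pm\infty$.

We first claim that
$$|\chi(t)|<\pi-\theta\qquad\text{for all }t. \tag{7}$$
Otherwise equality holds at some $t$, and $\xi=-\Phi(ie^t)$ has argument $\pm\theta$. Then $D(z)+wN(z)=0$ with $|z|=\rho$ and $w=(\mu+L\xi)/(1+\xi)$. Since $w\in\mathcal W$ by Lemma 1, this contradicts (4).

Next we show that a fast method must have a large average phase. Cauchy's formula for $\log\Phi-\log\Phi(\infty)$ gives the gain–phase relation
$$\log\Phi(s)=\log\Phi(\infty)-\frac2\pi\int_{\mathbb R}\chi(t)\frac{e^{2t}}{e^{2t}+s^2}\,dt,\qquad s>0.$$
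Let $X$ be a random variable with distribution function $e^{2t}/(1+e^{2t})$. Subtracting the relation at $s=1$ from the relation at $s=T$ gives
$$\log Q=\frac2\pi\int_{\mathbb R}\chi(t)\,\mathbb P(X\le t<X+P)\,dt=\frac2\pi\,\mathbb E\int_X^{X+P}\chi(t)\,dt. \tag{8}$$
Thus $T<Q$ is possible only if the phase exceeds $\pi/2$. The next lemma bounds the excess by the potential of $m$ points, one for each buffer.

**Lemma 3.** *There are $t_1,\dots,t_m\in\mathbb R$ such that, for all $t$,*
$$\chi(t)\le\frac\pi2+\Theta\Big(\sum_{j=1}^mh(t-t_j)\Big).$$

Because $h>0$, the bound remains true if we replace the sum by its periodization
$$V(t)=\sum_{j=1}^m\sum_{l\in\mathbb Z}h(t-t_j-lP).$$
We then show that the best a method can do is to space the points equally.

**Lemma 4.** *For any $t_1,\dots,t_m$, and with $\tau=P/m$,*
$$\int_0^P\Theta(V(t))\,dt\le\int_0^P\Theta(V_\tau(t))\,dt.$$

Lemmas 3 and 4 are proved in Appendices D and E. Combining them with (8) and Lemma 2(c), we obtain
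$$\log Q\le P+\frac2\pi\int_0^P\Theta(V_\tau(t))\,dt=P+2m\,\ell(P/m).$$
The right side increases with $P$, so (6) gives $T\ge Q^\gamma$. Finally let $\rho\downarrow\varrho$. ∎

### 4.2 Near-Optimal Parameters

Lemmas 2(c) and 4 indicate where to place the poles and zeros of $G$. Given $\tau>0$, $S>1$ and $\eta\in(0,1]$, set
$$\epsilon=\frac{\phi\eta}2,\qquad T=\frac S{\epsilon^2},\qquad \rho=\frac{T-1}{T+1},\qquad p_j^\pm=\sqrt S\,e^{(j-\frac{m+1}2)\tau\pm\ell(\tau)}\quad(1\le j\le m).$$
With $\tilde s=(1+s)/(1+s/S)$, define
$$R(x)=\prod_{j=1}^m\frac{x+p_j^-}{x+p_j^+},\qquad Y(s)=\frac{1-s/\epsilon}{1-\epsilon s/S}\cdot\frac{R(\tilde s)}{R(1)},\qquad Y_\infty=Y(\infty)=T\,\frac{R(S)}{R(1)}.$$
The method is
$$G(z)=-\sqrt{\frac{Y_\infty}{\mu L}}\ \frac1{Y(s)},\qquad s=\frac S\epsilon\cdot\frac{z-\rho}{z+\rho}. \tag{9}$$
This function has degree at most $m+1$, a pole at $z=1$ and a zero at $z=\infty$. It can therefore be realized with $m$ buffers.

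**Theorem 4.** *For all $Q>1$, $0<\delta\le\frac{Q-1}{Q+1}$ and $m\ge1$, either SGD or a method of the form (9) has effective condition number at most $200\,Q^\gamma$. Consequently,*
$$Q^\gamma\le T_m\le200\,Q^\gamma .$$

Theorem 4 is proved in Appendix F, and the corollaries below in Appendix G.

**Corollary 4.1.** *We always have $T_m\ge q^mQ$. For fixed $m$ and $\delta$, $T_m/Q\to q^m$ as $Q\to\infty$.*

For example, take $\delta=3/5$, so that any two Hessians agree within a factor of four. Then $q=1/9$. No single-buffer method can improve the effective condition number of SGD by more than a factor of nine, and a factor of one thousand requires four buffers.

**Corollary 4.2.** *For all admissible parameters,*
$$\max\{\sqrt Q,\ (\delta/2)^{2m}Q\}\le T_m\le200\max\{2^m\sqrt Q,\ (\pi\delta)^{2m}Q\}.$$
*In particular, for fixed $m$, $T_m=O(\sqrt Q)$ if and only if $\delta=O(Q^{-1/(4m)})$.*

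The coherence requirement of ASG in Theorem 2 is thus the best possible for one buffer, up to a constant.

**Corollary 4.3.** *Fix $\delta\in(0,1)$ and $C>200$, and let $T_\infty=\inf_mT_m$. As $Q\to\infty$, the least $m$ with $T_m\le CT_\infty$ is*
$$(1+o(1))\,\frac{\log Q\,\log\log Q}{\pi(\pi+2\arccos\delta)}.$$

For fixed $\delta$, the exponent $\gamma$ decreases from $1$ to $\pi/(\pi+2\phi)$ as $m/\log Q$ grows from $0$ to $\infty$. The limiting value is what the classical conformal mapping argument gives for a sector, and we do not claim it as a contribution. Theorems 3 and 4 determine the whole curve between the two limits.

## 5. Conclusions

Under an arbitrary mini-batch order, the speed of constant-coefficient momentum is determined by coherence and memory through equation (5). At any fixed level of coherence, retuning ASG or adding a fixed number of buffers can improve the SGD rate of Assran and Rabbat only by a constant factor, and the best such factor is $q^{-m}$.

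The lower bound does not cover schedules, restarts or other adaptive rules. It concerns the worst order and makes no claim about independent sampling. The number of terms in its hard instance depends on the method. The upper bound needs one reference matrix $H$ for all $x$, and we have not optimized the transient constant in Theorem 1. It would be interesting to know whether the same trade-off holds when the reference Hessian varies with $x$.

## References

Assran, M. and Rabbat, M. On the convergence of Nesterov's accelerated gradient method in stochastic settings. *ICML*, 2020.

Bode, H. W. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

Darlington, S. Realization of a constant phase difference. *Bell System Technical Journal*, 29, 1950.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapters 19 and 22.

Fejes Tóth, L. On the sum of distances determined by a pointset. *Acta Math. Acad. Sci. Hungar.*, 7, 1956.

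Garg, S. and Dereziński, M. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.

Goujaud, B., Taylor, A., and Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

Hardin, D. P., Kendall, A. P., and Saff, E. B. Polarization optimality of equally spaced points on the circle for discrete potentials. *Discrete Comput. Geom.*, 50, 2013.

Hermant, J., Renaud, M., Aujol, J.-F., Dossal, C., and Rondepierre, A. Gradient correlation is a key ingredient to accelerate SGD with momentum. arXiv:2410.07870, 2024.

Kidambi, R., Netrapalli, P., Jain, P., and Kakade, S. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.

Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 2016.

Lessard, L. and Seiler, P. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. *American Control Conference*, 2020.

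Liu, C. and Belkin, M. Accelerating SGD with momentum for over-parameterized learning. *ICLR*, 2020.

Lucas, J., Sun, S., Zemel, R., and Grosse, R. Aggregated momentum: stability through passive damping. *ICLR*, 2019.

Ma, J. and Yarats, D. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

Newman, D. J. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

Oustaloup, A., Levron, F., Mathieu, B., and Nanot, F. M. Frequency-band complex noninteger differentiator: characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 47, 2000.

Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4, 1964.

Vasin, A. and Gasnikov, A. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

Wu, W., Chen, J., Jovanović, M. R., and Georgiou, T. T. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

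Yarotsky, D. Corner gradient descent. arXiv:2504.12519, 2025.

Yarotsky, D. and Velikanov, M. SGD with memory: fundamental properties and stochastic acceleration. Preprint, 2024.

# Supplementary Material

## A. Proof of Theorem 1

Let $\varrho_0$ be the right side of (4), and put $D_1=D/(z-1)$. By (3), as formal series,
$$D\hat r+N\hat g=zD_1r_0. \tag{10}$$

**Upper bound.** Integrating the mini-batch Hessian from $x^\star$ to $y_k$ and using (2) gives
$$g_k=H^{1/2}(I+\Delta_k)H^{1/2}r_k+\zeta_k,\qquad\|\Delta_k\|\le\delta,$$
where $\zeta_k$ is the mini-batch gradient at $x^\star$. With $u_k=H^{1/2}r_k$ and $e_k=\Delta_ku_k$, equation (10) becomes
$$(DI+NH)\hat u=zD_1u_0-NH\hat e-NH^{1/2}\hat\zeta .$$

Fix $\rho>\varrho_0$. For $|z|\ge\rho$ and $\lambda\in[\lambda_-,\lambda_+]$, the value $D+wN$ is nonzero throughout the disc $|w-\lambda|\le\delta\lambda$. Hence $\delta\lambda|N|<|D+\lambda N|$. By compactness, with $z=\infty$ included, the ratio of the two sides is at most some $\nu<1$. The functions $zD_1/(D+\lambda N)$ and $N/(D+\lambda N)$ are holomorphic and uniformly bounded on the same region.

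Write $\|u\|_{(k)}^2=\sum_{j\le k}\rho^{-2j}\|u_j\|^2$. After diagonalizing $H$, Parseval's identity on $|z|=\rho$ and causality give
$$\|u\|_{(k)}\le\frac\nu\delta\|e\|_{(k)}+C'\big(\|r_0\|+\|\zeta\|_{(k)}\big).$$
Since $\|e\|_{(k)}\le\delta\|u\|_{(k)}$, we conclude that
$$\|r_k\|\le C\Big(\rho^k\|r_0\|+\sum_{j\le k}\rho^{k-j}\|\zeta_j\|\Big).$$
Taking $\zeta=0$ shows that $\varrho\le\varrho_0$. Using $\mathbb E\|\zeta_j\|\le\sigma$ gives the bound in expectation.

**Lower bound.** Let $\Psi=-D/N$. The roots in (4) form the set $\Psi^{-1}(\mathcal W)$. Neither $N$ nor $D$ vanishes there, because they are coprime and $0\notin\mathcal W$. The set $\mathcal W$ is the closure of its interior and $\Psi$ is continuous and open, so $\Psi^{-1}(\mathcal W)$ is also the closure of its interior. It therefore contains nonzero points $z_*=|z_*|e^{i\pi l/n}$, with integers $l$ and $n\ge3$, whose moduli are arbitrarily close to $\varrho_0$.

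Choose $\lambda\in[\lambda_-,\lambda_+]$ and $\delta'\le\delta$ with $|\Psi(z_*)-\lambda|=\delta'\lambda$. Identify $\mathbb R^2$ with $\mathbb C$ and define quadratics by
$$\nabla f_j(x)=\lambda\big(x+\delta'e^{2\pi ijl/n}\,\bar x\big),\qquad j=1,\dots,n.$$
These maps are symmetric with eigenvalues $\lambda(1\pm\delta')$. So (2) holds with $H=\lambda I$, and every $f_j$ is minimized at $0$. At iteration $k$ use the term with $j\equiv k\pmod n$.

Suppose that $\limsup_k|r_k|^{1/k}<|z_*|$ for every $r_0$. Then $\hat r$ and $\hat g$ converge absolutely at $z_*$. Put $X=\hat r(z_*)$. Since $e^{2\pi ikl/n}z_*^{-k}=\bar z_*^{-k}$, we have $\hat g(z_*)=\lambda(X+\delta'\bar X)$. Evaluating (10) at $z_*$ gives
$$(D+\lambda N)X+\lambda\delta'N\bar X=z_*D_1r_0 .$$
The left side is a real-linear function of $X$ with determinant $|D+\lambda N|^2-|\lambda\delta'N|^2=0$. The right side takes every complex value as $r_0$ varies. This contradiction shows that $\varrho\ge|z_*|$. ∎

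## B. Proofs of Lemma 1 and Theorem 2

**Lemma 1.** Let $B=\{|w-1|\le\delta\}$. The disc $\lambda B$ has diameter $[\lambda(1-\delta),\lambda(1+\delta)]$, and the union of these discs over $\lambda\ge0$ is the sector $|\arg w|\le\theta$. The map $w\mapsto\mu L/w$ sends $\lambda B$ to $(\lambda_-\lambda_+/\lambda)B$. These facts give every claim but the last.

Let $w=(\mu+L\xi)/(1+\xi)$ with $\arg\xi=\pm\theta$. Then $w-\mu=(L-\mu)\xi/(1+\xi)$ lies in the sector, and hence in $\lambda'B$ for some $\lambda'\ge0$. Since $\mu\in\lambda_-B$ and $B$ is convex, $w\in(\lambda_-+\lambda')B$.

The point $\mu L/w$ has the same form, with $\xi$ replaced by $1/(Q\xi)$. Applying the same argument to it shows that $w\in\lambda B$ for some $\lambda\le\lambda_+$. The set $\{\lambda:|w-\lambda|\le\delta\lambda\}$ is an interval that contains a point at least $\lambda_-$ and a point at most $\lambda_+$. It therefore meets $[\lambda_-,\lambda_+]$. ∎

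**Theorem 2.** For ASG, $D=(z-1)(z-\beta)$ and $N=\alpha((1+\beta)z-\beta)$. With $\rho_0=1-Q^{-1/2}$, expanding shows that
$$(L-\mu)(D+wN)=(w-\mu)z^2+(L-w)(z-\rho_0)^2 .$$
For $w=L$ both roots are zero. For other $w\in\mathcal W$, put $\xi=(w-\mu)/(L-w)$, $x=|\xi|$ and $\psi=|\arg\xi|\le\pi/2$. The roots are $\rho_0/(1\pm i\sqrt\xi)$, and the larger modulus is
$$\rho_0(1-E)^{-1/2},\qquad E=2\sqrt x\,\sin(\psi/2)-x\le\sin^2(\psi/2).$$
By Lemma 1 we may take $\psi=\theta$ and $\sqrt x=\sin(\theta/2)$. This proves the first claim, and with it the lower half of the second.

For the upper half it suffices to show that $E\le\delta^2/4+o(Q^{-1/2})$ uniformly in $w$. The inequality $|\operatorname{Im}w|\le\delta|w|$ implies
$$x\sin\psi\le\delta\,\frac{(x+1/Q)(1+x)}{1-1/Q}. \tag{11}$$
If $x\le Q^{-7/8}$, then $E\le\sqrt{2x}\,\sin\psi\le\sqrt{2x\sin\psi}=O(Q^{-9/16})$.

Now let $x>Q^{-7/8}$ and $E>0$, so that $x<4\sin^2(\psi/2)\le2$. By (11), $\sin\psi\le(1+o(1))\delta(1+x)$. Hence $\psi=O(\delta)$, and then $x=O(\delta^2)$. A second use of (11) gives $\psi\le(1+o(1))\delta$, so $E\le(1+o(1))\delta^2/4$. ∎

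## C. Proof of Lemma 2

Poisson summation and the Fourier series of the Jacobi function $\operatorname{dn}$ (DLMF, 22.11.3) give the classical identity
$$\sum_{j\in\mathbb Z}\operatorname{sech}(x-j\tau)=\frac{2K}\tau\operatorname{dn}\Big(\frac{2Kx}\tau,\kappa\Big).$$
Let $A(u)$ be the integral of this function from $0$ to $u$. Since $\int_0^F\operatorname{dn}=\phi$ and $\int_0^K\operatorname{dn}=\pi/2$, we have
$$A(\ell)=\phi,\qquad A(\tau/2)=\pi/2. \tag{12}$$

**(a)** As $\kappa\to1$, $K'\to\pi/2$ and $F\to\operatorname{artanh}(\sin\phi)$, which gives the limit. By (12),
$$\theta=A(\tau/2)-A(\ell)\ge\int_\ell^{\tau/2}e^{-x}\,dx=e^{-\ell}-e^{-\tau/2}.$$

**(b)** The ratio $F/K$ is the mass of $[0,\phi]$ under the probability density on $[0,\pi/2]$ proportional to $(1-\kappa^2\sin^2x)^{-1/2}$. The density for a larger modulus, divided by the density for a smaller one, increases with $x$. So the mass decreases with $\kappa$, starting from $2\phi/\pi$. For $\tau'>\tau$ it follows that
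$$0\le2\ell(\tau')-2\ell(\tau)\le\frac{2\ell(\tau)}\tau(\tau'-\tau)\le\frac{2\phi}\pi(\tau'-\tau).$$

**(c)** The product $B(t)=\prod_{j\in\mathbb Z}\tanh^2\frac{t-j\tau}2$ is an even elliptic function of order two, with periods $\tau$ and $2\pi i$. On the real line it equals $e^{-2V_\tau}$, and therefore
$$e^{2i\Theta(V_\tau(t))}=X_1(t):=\frac{e^{i\phi}+e^{-i\phi}B(t)}{e^{-i\phi}+e^{i\phi}B(t)}.$$
At $t=i\pi/2$, the factor of $B$ with $j=0$ is $-1$, and the factors with indices $\pm j$ multiply to $1$. Logarithmic differentiation then gives $B(u+i\pi/2)=-e^{-2iA(u)}$ for real $u$. By (12) and evenness, $X_1$ has zeros at $\pm(-\ell+i\pi/2)$ and poles at $\pm(\ell+i\pi/2)$. Since $X_1$ has order two, these are simple and there are no others modulo periods.

Let $\psi(t)$ be the series in the statement. Then
$$e^{2i\psi(t)}=X_2(t):=\prod_{j\in\mathbb Z}\frac{(1+ie^{t-j\tau+\ell})(1-ie^{t-j\tau-\ell})}{(1-ie^{t-j\tau+\ell})(1+ie^{t-j\tau-\ell})}$$
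has the same periods, zeros and poles. So $X_1/X_2$ is constant. The shift $t\mapsto t+i\pi$ replaces both functions by their reciprocals, so the constant is $\pm1$. Thus $\psi-\Theta(V_\tau)$ is a multiple of $\pi/2$.

Now $\psi(t)$ is the integral of $\frac12\operatorname{sech}(t-x)$ over the disjoint intervals $[j\tau-\ell,j\tau+\ell]$, so it lies in $(0,\pi/2)$. The same is true of $\Theta(V_\tau)$, and hence the two are equal. Finally,
$$\int_0^\tau\psi(t)\,dt=2\ell\int_{\mathbb R}\tfrac12\operatorname{sech}x\,dx=\pi\ell.\qquad∎$$

## D. Proof of Lemma 3

We may assume that $\chi>\pi/2$ somewhere. Write $\Phi=A/B$ with coprime real polynomials of degree at most $m+1$. For real $\omega$ define
$$u(\omega)=\operatorname{Im}\big(e^{i\theta}A(i\omega)B(-i\omega)\big).$$
This is a real polynomial of degree at most $2m+2$, and
$$u(\pm e^t)=|A(ie^t)B(ie^t)|\,\sin(\theta\pm\chi(t)), \tag{13}$$
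where the first factor is positive.

We first locate the zeros of $u$, counted with multiplicity. The phase rises from $0$ above $\pi/2$ and returns to $0$, so it takes the value $\theta$ at least twice. Thus $u$ has at least two negative zeros, and hence at most $2m$ zeros with positive real part.

Since $u(e^t)>0$ for large $|t|$, the number of positive zeros is even. Call them $e^{a_1}\le\dots\le e^{a_{2p}}$. By (7) and (13), $\chi(a_j)=-\theta$ for each $j$. Let $\xi_1,\dots,\xi_{p'}$ be the zeros in the open first quadrant, so that $p+p'\le m$. For $t_1,\dots,t_m$ we take
$$a_2,\ a_4,\ \dots,\ a_{2p},\ \log|\xi_1|,\ \dots,\ \log|\xi_{p'}|,$$
completed by arbitrary points if $p+p'<m$.

Fix $t$ with $\chi(t)>\pi/2$, and put $\omega=e^t$. Then $u(\omega)>0>u(-\omega)$, and
$$\log\frac{\sin(\chi(t)-\theta)}{\sin(\chi(t)+\theta)}=\sum_{u(\xi)=0}\log\frac{|\omega+\xi|}{|\omega-\xi|}. \tag{14}$$
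A zero with $\operatorname{Re}\xi\le0$ contributes at most $0$. A real zero $\pm e^x$ contributes $\pm h(t-x)$. For fixed $|\xi|$ the contribution increases with $\operatorname{Re}\xi$, so $\xi_j$ and $\bar\xi_j$ together contribute at most $2h(t-\log|\xi_j|)$.

It remains to bound the contributions of the positive zeros with odd index. Since $u(\omega)>0$, an even number $2l$ of the points $a_j$ lie to the left of $t$.

- For $j\le l$, we have $h(t-a_{2j-1})\le h(t-a_{2j})$.
- For $l<j<p$, we have $h(t-a_{2j+1})\le h(t-a_{2j})$.
- If $l<p$, only $a_{2l+1}$ is left. Between $t$ and $a_{2l+1}$ the phase falls from above $\pi/2$ to $-\theta$, so it equals $\theta$ at an intermediate point $x$. The zero $-e^x$ contributes $-h(t-x)\le-h(t-a_{2l+1})$, which cancels this term.

The sum in (14) is therefore at most $2U$, where $U=\sum_jh(t-t_j)$. Put $\psi=\chi(t)-\pi/2\in(0,\phi)$. Then
$$\frac{\tan\phi+\tan\psi}{\tan\phi-\tan\psi}=\frac{\sin(\phi+\psi)}{\sin(\phi-\psi)}=\frac{\sin(\chi(t)-\theta)}{\sin(\chi(t)+\theta)}\le e^{2U}.$$
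This rearranges to $\tan\psi\le\tan\phi\,\tanh U$, that is, $\psi\le\Theta(U)$. ∎

## E. Proof of Lemma 4

The last step below is the convexity argument of Fejes Tóth (1956). Hardin et al. (2013) prove a related extremal property of equal spacing for the minimum of a potential.

Index the periodic configuration as a nondecreasing sequence $(t_j)_{j\in\mathbb Z}$ with $t_{j+m}=t_j+P$. The functions $V$ and $V_\tau$ have the same integral over a period. Moreover,
$$\Theta(x)=\int_0^\infty\big(x-(x-y)_+\big)\,(-\Theta''(y))\,dy,\qquad -\Theta''\ge0.$$
It is therefore enough to prove, for each level $y>0$, that
$$\int_0^P(V-y)_+\ge\int_0^P(V_\tau-y)_+. \tag{15}$$

The function $V_\tau$ is even, $\tau$-periodic and convex on $(0,\tau)$. So, up to a null set, $E_\tau=\{V_\tau>y\}$ is a union of intervals of some length $a\in(0,\tau]$ centered at the points $j\tau$. If $a=\tau$, then (15) follows from the equality of the integrals.

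Assume $a<\tau$. We will find a $P$-periodic set $E$, of measure $ma$ per period, such that
$$\int_{E\cap[0,P]}V\ge\int_{E_\tau\cap[0,P]}V_\tau. \tag{16}$$
Subtracting $may$ from both sides then gives (15).

**Choosing the set.** Let $(c_j)$ minimize $\frac12\sum_{j=1}^m(c_j-t_j)^2$ subject to $c_{j+m}=c_j+P$ and $c_{j+1}-c_j\ge a$. The optimality conditions provide $m$-periodic multipliers $\nu_j\ge0$ with
$$c_j-t_j=\nu_{j-1}-\nu_j,\qquad \nu_j=0\ \text{ whenever }c_{j+1}-c_j>a.$$
Put $E=\bigcup_j[c_j-\frac a2,c_j+\frac a2]$ and $U=h*\mathbf 1_E$. By periodicity, the left side of (16) equals $\sum_{j=1}^mU(t_j)$.

**Moving the points to the centers.** Consider a maximal run of indices $p\le j\le p'$ in which consecutive centers are exactly $a$ apart. It is finite because $a<\tau$, and $\nu_{p-1}=\nu_{p'}=0$. Hence $t_p\ge c_p$ and $t_{p'}\le c_{p'}$. All points $t_j$ of the run thus lie in $[c_p,c_{p'}]$, which is interior to one component of $E$.

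On the interior of that component, $U=\int h-h*\mathbf 1_{\mathbb R\setminus E}$ is differentiable and concave, because $h$ is convex on each side of $0$. Therefore
$$\sum_{j=p}^{p'}\big(U(c_j)-U(t_j)\big)\le\sum_{j=p}^{p'}U'(t_j)(\nu_{j-1}-\nu_j)=\sum_{j=p}^{p'-1}\nu_j\big(U'(t_{j+1})-U'(t_j)\big)\le0.$$
Summing over the runs in one period gives $\sum_{j=1}^mU(t_j)\ge\sum_{j=1}^mU(c_j)$.

**Equalizing the gaps.** The function $\bar h=h*\mathbf 1_{[-a/2,a/2]}$ is even and convex on $[a,\infty)$. For each integer $l\ne0$, the differences $c_{j+l}-c_j$ with $1\le j\le m$ have the same sign, have modulus at least $a$, and average to $l\tau$. Jensen's inequality gives
$$\sum_{j=1}^mU(c_j)=\sum_{l\in\mathbb Z}\sum_{j=1}^m\bar h(c_{j+l}-c_j)\ge m\sum_{l\in\mathbb Z}\bar h(l\tau)=\int_{E_\tau\cap[0,P]}V_\tau .$$
This proves (16). ∎

## F. Proof of Theorem 4

**Lemma 5.** *Let $C_\eta=\sqrt{1+\eta^2}\,\big(1+\frac4\pi\arctan\eta+\eta^2\big)$. If $Y_\infty>C_\eta^2Q$, then the method (9) has effective condition number at most $T$.*

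*Proof.* Put $\Psi(s)=\sqrt{\mu L/Y_\infty}\;Y(s)$, so that $\Psi(0)<\mu/C_\eta$. By Theorem 1, it suffices to show that $\Psi$ avoids $\mathcal W$ on the closed right half-plane, including infinity. The relations $p_j^-p_{m+1-j}^+=S$ make $R(x)R(S/x)$ constant, and consequently
$$\Psi(s)\Psi(S/s)=\mu L. \tag{17}$$

Up to a shift of $t$, $\arg R(ie^t)$ consists of $m$ terms of the positive series in Lemma 2(c). It therefore lies in $[0,\phi]$. In the first quadrant, $\arg R$ is bounded and harmonic, and it vanishes on the positive real axis. The maximum principle gives
$$0\le\arg R(x)\le\frac{2\phi}\pi\arg x\qquad\text{for }0\le\arg x\le\frac\pi2. \tag{18}$$

For $s=i\omega$ with $\omega>0$, we have $\arg\tilde s=\arctan\omega-\arctan(\omega/S)$ and
$$-\arg\Psi(i\omega)=\arctan\frac\omega\epsilon-\arctan\frac{\epsilon\omega}S-\arg R(\tilde s).$$
By (18) and $\epsilon<1$, this angle lies in $(0,\pi/2)$. We treat three ranges of $\omega$.

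*Middle range, $\eta\le\omega\le S/\eta$.* By (18),
$$-\arg\Psi(i\omega)-\theta\ge J(1/\omega)+J(\omega/S),\qquad J(x)=\frac{2\phi}\pi\arctan x-\arctan(\epsilon x).$$
For $0<x\le1/\eta$ we have $\arctan x\ge\frac\pi4\eta x$, so $J(x)\ge\epsilon x-\arctan(\epsilon x)>0$. Thus $\Psi(i\omega)$ lies outside the sector containing $\mathcal W$.

*Low range, $0\le\omega\le\eta$.* With $\tilde p=(1+p)/(1+p/S)$, we have
$$\frac{R(\tilde s)}{R(1)}=\prod_{j=1}^m\frac{1+s/\tilde p_j^-}{1+s/\tilde p_j^+},\qquad 1<\tilde p_1^-<\tilde p_1^+<\tilde p_2^-<\dots<\tilde p_m^+.$$
At $s=i\omega$, each numerator after the first has modulus at most that of the preceding denominator. So the product has modulus at most $\sqrt{1+\eta^2}$. Write $Y(i\omega)=(1-i\omega/\epsilon)Z$. Then
$$|Z|\le\sqrt{1+\eta^2},\qquad 0\le\arg Z\le\frac{2\phi}\pi\arctan\eta+\epsilon\eta.$$
Since $\eta/\epsilon=2/\phi$, it follows that
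$$\operatorname{Re}Y(i\omega)\le|Z|\Big(1+\frac\eta\epsilon\arg Z\Big)\le C_\eta.$$
Hence $\operatorname{Re}\Psi(i\omega)<\mu$, and again $\Psi(i\omega)\notin\mathcal W$.

*High range, $S/\eta\le\omega\le\infty$.* This follows from the low range, from (17), and from the symmetries in Lemma 1.

By conjugation, the image of the whole imaginary axis avoids $\mathcal W$. As $\omega$ goes from $0$ to $\infty$, it travels through the lower half-plane from a point left of $\mu$ to a point right of $L$. The positively oriented boundary of the right half-plane runs downward, so its image has winding number $-1$ about every point $w$ of the connected set $\mathcal W$. The function $\Psi$ has exactly one pole in the half-plane, a simple one at $S/\epsilon$. By the argument principle, $\Psi-w$ has no zero there. ∎

To prove Theorem 4, take $\eta=1$, so that $\epsilon=\phi/2$ and $C_\eta^2=18$. Set $T=200\,Q^\gamma$ and $S=\epsilon^2T$. Write $\Gamma(P)=2m\,\ell(P/m)$. By (6), $\Gamma(\log T)\ge(1-\gamma)\log Q$. By Lemma 2(b), $\Gamma(0+)=0$ and $\Gamma$ is Lipschitz with constant $2\phi/\pi$. Note also that
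$$\frac{2\phi}\pi\log\frac1{\epsilon^2}=\frac8\pi\,\epsilon\log\frac1\epsilon\le\frac8{\pi e}<1. \tag{19}$$

If $S\le1$, then (19) gives $\Gamma(\log T)<1$. Hence $Q<eQ^\gamma$, and SGD suffices.

If $S>1$, take $\tau=(\log S)/m$. The set $I=\bigcup_j[\log p_j^-,\log p_j^+]$ lies in $[0,\log S]$ and has measure $\Gamma(\log S)$. Therefore
$$\log\frac{R(S)}{R(1)}=\int_I\Big(1-\frac1{1+e^x}-\frac{e^x}{S+e^x}\Big)dx\ge\Gamma(\log S)-2\log2\ge\Gamma(\log T)-1-2\log2,$$
where the last step uses (19). It follows that
$$Y_\infty\ge\frac{200\,Q^\gamma\,Q^{1-\gamma}}{4e}>18\,Q,$$
and Lemma 5 applies. ∎

## G. Proofs of Corollaries 4.1–4.3

With $\tau=\gamma\log Q/m$, equation (6) says that
$$Q^\gamma=Q\,e^{-2m\ell(\tau)}. \tag{20}$$

**Corollary 4.1.** The lower bound follows from Theorem 3, (20) and Lemma 2(a). For the limit, fix arbitrary values of $\tau$ and $\eta$ in the construction, and fix $x>C_\eta^2e^{-2m\ell(\tau)}$. Take $S=\epsilon^2xQ$, so that $T=xQ$. As $Q\to\infty$, all $p_j^\pm$ are of order $\sqrt S$, and hence $R(S)/R(1)\to e^{2m\ell(\tau)}$. Lemma 5 then gives $T_m\le xQ$ for large $Q$. Letting $\eta\to0$ and $\tau\to\infty$ allows $x$ to approach $q^m$. ∎

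**Corollary 4.2.** The lower bound holds because $\gamma>1/2$ and $q\ge\delta^2/4$. By (20) and Lemma 2(a),
$$Q^{\gamma-1}\le\big(\theta+Q^{-\gamma/(2m)}\big)^{2m}\le4^m\max\{\theta^{2m},Q^{-\gamma}\}.$$
So either $Q^\gamma\le(2\theta)^{2m}Q$ or $Q^\gamma\le2^m\sqrt Q$. Since $2\theta\le\pi\delta$, Theorem 4 gives the upper bound. ∎

**Corollary 4.3.** Let $\gamma_\infty=\pi/(\pi+2\phi)$. By Lemma 2(b) and Theorem 4, $Q^{\gamma_\infty}\le T_\infty\le200\,Q^{\gamma_\infty}$. Hence $T_m\le CT_\infty$ holds if $(\gamma-\gamma_\infty)\log Q\le\log(C/200)$, and fails if $(\gamma-\gamma_\infty)\log Q>\log(200C)$.

The difference $\gamma-\gamma_\infty$ increases with $\kappa$. Expanding the integrals at $\kappa=0$ gives
$$\frac FK=\frac{2\phi}\pi-\frac{\sin2\phi}{4\pi}\,\kappa^2+O(\kappa^4).$$
Both thresholds therefore correspond to $\kappa^2$ of order $1/\log Q$. For such moduli, $K'\sim\log(4/\kappa)\sim\frac12\log\log Q$ and $K+F\to\pi/2+\phi$. Substituting into (5) gives the stated value of $m$ at both thresholds. ∎
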